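# Fast-forwarding multi-epoch SGD on smooth convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is often run by passing repeatedly through a dataset in a fixed order. We ask whether the weights after $N$ epochs can be predicted much faster than by training. This is easy for least squares, whereas with the hinge loss the iterates can simulate any polynomial-space computation. We settle the question for $\beta$-smooth convex losses, with error measured relative to the diameter of the trajectory. For every step size $\eta<2/\beta$, relative error $\varepsilon$ can be achieved in time polynomial in the input size, $1/\varepsilon$, $1/(2-\eta\beta)$ and $\log N$. The problem becomes NP-hard, already for constant $\varepsilon$, if $\eta=2/\beta$ or if the order is resampled during training. The algorithm rests on a dimension-free estimate: with $m$ losses and $\eta\beta<2$ fixed, the $N$-th epoch moves the weights by at most $O(m/N)$ times the diameter. This is optimal, and improves the general bound of order $N^{-1/2}$. It also gives an $O(1/N)$ last-iterate rate for fixed-order SGD under interpolation, and hence for forgetting in cyclic continual learning with convex tasks.

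## 1 Introduction

Convergence theory describes the loss that a training algorithm attains. It says much less about which model is produced. Even for convex losses, there may be many minimisers or none, and the one that SGD selects need not minimise any fixed regulariser [1]. One can therefore ask for an algorithmic description: given the data, the initial weights and $N$, can we compute the trained weights in time polynomial in $\log N$? We call this *fast-forwarding*.

Chatziafratis, Roughgarden and Wang [2] studied the long-run behaviour of constant-step gradient descent on a dataset presented repeatedly in the same order. For the hinge loss, they proved that it is PSPACE-hard to decide whether a given weight ever becomes positive. They also pointed out that least squares is different. There an epoch is an affine map, which can be iterated by repeated squaring. These results leave open the smooth convex losses that are not quadratic, such as the logistic and squared hinge losses.

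For these losses and $\eta\leq 2/\beta$, every step is nonexpansive [3]. We show that this stability alone does not make training predictable, but that the strict inequality $\eta<2/\beta$ does. The difficulty is that a composition of gradient steps is generally not a gradient step. An epoch can rotate the weights and increase the training loss, so the usual potential argument does not apply.

### 1.1 Related work

**Rates for repeated nonexpansive maps.** For $\eta<2/\beta$, an epoch is an averaged map. The displacement $\|x_{N+1}-x_N\|$ along a bounded orbit is therefore $O(N^{-1/2})$; see [4, 5]. Averagedness gives nothing better, as the mean of the identity and a plane rotation by the angle $N^{-1/2}$ shows. The order $1/N$ is classical for the gradient flow of a single convex function [6]. It also holds for products of projections onto linear subspaces, by numerical-range arguments [7]. To our knowledge, it was not known for projections onto three or more general convex sets.

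**Last iterates and forgetting.** Continual linear regression and classification amount to successive projections onto affine subspaces [8] and convex sets [9], respectively. With a cyclic order, these works bound the squared distances to the sets by a quantity of order $N^{-1/2}$, independently of dimension and conditioning. For subspaces, this was improved to order $1/N$ in [10, 11], with the bound $O(m^2/N)$ in [10]. Last-iterate bounds for general smooth convex losses appear in [12, 13], for steps of size $O(1/(m\beta))$. Large steps with independent sampling are studied in [14].

**Computing iterates and fixed points.** The ellipsoid method finds fixed points of Euclidean contractions efficiently [15, 16]. Approximating an evolution by implicit steps goes back to Crandall and Liggett [17] and Kobayashi [18]. We use both tools. Together with an $N^{-1/2}$ displacement bound, however, they give no saving over direct simulation. Parallel-in-time methods have also been applied to gradient descent [19], with the aim of reducing wall-clock time.

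### 1.2 Main contributions

Theorem 3.1 proves the displacement bound of order $1/N$ for arbitrary smooth convex losses on a Hilbert space. It requires neither a common minimiser nor a fixed point of the epoch. For $m\geq3$, its constant is optimal up to an absolute factor, jointly in $m$ and the step size (Proposition 3.1). Corollary 3.1 extends the $O(m^2/N)$ forgetting bound from subspaces to all closed convex sets.

Theorem 4.1 turns this estimate into a fast-forwarding algorithm that uses only gradient evaluations.

Theorems 5.1 and 5.2 show that, unless $\mathrm P=\mathrm{NP}$, neither the strict step-size inequality nor the fixed order can be dropped.

### 1.3 Outline of the paper

Section 2 sets up the problem. Sections 3 and 4 contain the displacement bound and the algorithm, and Section 5 contains the hardness results. Section 6 discusses extensions and limitations. Appendix A proves Proposition 3.1 and Corollary 3.1.

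## 2 Preliminaries

### 2.1 Notation

Let $\mathcal H$ be a real Hilbert space. Let $\ell_1,\dots,\ell_m:\mathcal H\to\mathbb R$ be convex and $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz. Each $\ell_i$ may be the loss of one example or of a mini-batch. Given $\eta>0$, set $f_i=\eta\ell_i$ and $\alpha=\eta\beta$. When $\alpha<2$, we write
$$
\lambda=\frac{\alpha}{2-\alpha},\qquad \kappa=1+2m\lambda .
$$

An epoch started at $x$ computes
$$
x^{(0)}=x,\qquad g^i(x)=\nabla f_i(x^{(i-1)}),\qquad x^{(i)}=x^{(i-1)}-g^i(x),\qquad Tx=x^{(m)}.
$$
We collect its gradients in $g(x)=(g^1(x),\dots,g^m(x))\in\mathcal H^m$, where $\|g\|^2=\sum_i\|g^i\|^2$. We also set $A=I-T$, so that $Ax=\sum_i g^i(x)$.

Along the trajectory $x_k=T^kx_0$, we use the abbreviations
$$
g_k=g(x_k),\qquad a_k=x_k-x_{k+1},\qquad v_k=\|a_k\|,\qquad D_N=\max_{0\leq k,l\leq N}\|x_k-x_l\|.
$$

### 2.2 The fast-forwarding problem

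**Definition 2.1.** Let $\mathcal H=\mathbb R^d$. An instance consists of the losses, rational $x_0,\eta,\beta$, rational $\varepsilon,\delta\in(0,1)$, and an integer $N\geq2$ written in binary. The task is to output $y$ with
$$
\|y-x_N\|\leq\varepsilon D_N+\delta .
$$

The diameter $D_N$ is not given to the algorithm. The term $\delta$ allows for finite precision. We assume that gradients at rational points can be computed to accuracy $\xi$ in time polynomial in the encoding lengths and $\log(1/\xi)$. This holds, for example, for linear models with rational data and the logistic, squared hinge or Huber loss.

### 2.3 Gradient steps on convex losses

We use the following standard inequality for a convex $\alpha$-smooth function $f$ [5, Theorem 18.15]:
$$
f(y)\geq f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\alpha}\|\nabla f(y)-\nabla f(x)\|^2. \tag{1}
$$
Adding the same inequality with $x$ and $y$ exchanged, and expanding a square, gives
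$$
\|(x-\nabla f(x))-(y-\nabla f(y))\|^2\leq\|x-y\|^2-\Bigl(\frac2\alpha-1\Bigr)\|\nabla f(x)-\nabla f(y)\|^2 .
$$
Thus each step is nonexpansive when $\alpha\leq2$, and the sequence $(v_k)$ is non-increasing. For $\alpha<2$, summing over an epoch yields
$$
\|g(x)-g(y)\|^2\leq\lambda\bigl(\|x-y\|^2-\|Tx-Ty\|^2\bigr). \tag{2}
$$

## 3 Displacement with fixed order and stable steps

**Theorem 3.1.** *Let $0<\eta\beta<2$. For every $x_0\in\mathcal H$ and $N\geq1$,*
$$
\|x_{N+1}-x_N\|\leq\frac{9\kappa D_N}{N}.
$$

If $T$ has a fixed point $x^*$, then $D_N\leq2\|x_0-x^*\|$. The bound has the right order even for quadratic losses.

**Proposition 3.1.** *Fix $m\geq3$ and $\alpha\in(0,2)$. There are quadratic instances on $\mathbb R^4$, one for each sufficiently large $N$, such that*
$$
\liminf_{N\to\infty}\frac{Nv_N}{D_N}\geq\frac1{2e}\sqrt{1+\frac{m^2\lambda^2}{36}} .
$$

Under interpolation, a small displacement forces a small loss.

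**Corollary 3.1.** *Suppose that the losses have a common minimiser $x^*$ and that $\eta\beta\leq1$. Then, for every $N\geq1$,*
$$
\frac1m\sum_{i=1}^m\bigl(\ell_i(x_N)-\ell_i(x^*)\bigr)\leq\frac{36(1+m\eta\beta)^3\,\|x_0-x^*\|^2}{\eta mN}.
$$

Take $\eta=\beta=1$ and $\ell_i=\frac12\operatorname{dist}(\cdot,C_i)^2$, where the $C_i$ are closed convex sets containing $x^*$. The steps are then the projections onto these sets. Their mean squared distance from $x_N$ is consequently $O(m^2\|x_0-x^*\|^2/N)$.

### 3.1 Proof of Theorem 3.1

The epoch satisfies a convexity inequality, up to an error that is bilinear in the gradients. We sum this inequality around a closed loop and bound the total error by the variation of $(g_k)$ at dyadic time lags. The first lemma controls that variation at every lag.

**Lemma 3.1.** *For all integers $j\geq0$ and $h\geq1$,*
$$
\sum_{k\geq j}\|g_k-g_{k+h}\|^2\leq\lambda\|x_j-x_{j+h}\|^2 .
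$$

*Proof.* Apply (2) to the pairs $(x_k,x_{k+h})$. The right-hand sides telescope. ∎

Define
$$
\Phi(x)=\sum_{i=1}^m f_i(x^{(i-1)}),\qquad Q(u,w)=\sum_{1\leq j<i\leq m}\langle u^i,w^j\rangle\quad(u,w\in\mathcal H^m).
$$
The Cauchy–Schwarz inequality and the identity $2Q(u,u)=\|\sum_iu^i\|^2-\|u\|^2$ give
$$
|Q(u,w)|\leq\frac m2\bigl(\|u\|^2+\|w\|^2\bigr),\qquad -Q(u,u)\leq\frac12\|u\|^2. \tag{3}
$$

**Lemma 3.2.** *Set $W(k,l)=Q(g_l,g_k-g_l)$. For all $k,l\geq0$,*
$$
\Phi(x_k)-\Phi(x_l)\geq\langle a_l,x_k-x_l\rangle-W(k,l).
$$

*Proof.* By convexity,
$$
f_i(x_k^{(i-1)})-f_i(x_l^{(i-1)})\geq\Bigl\langle g_l^i,\;x_k-x_l-\sum_{j<i}(g_k^j-g_l^j)\Bigr\rangle .
$$
Sum over $i$ and use $\sum_ig_l^i=a_l$. ∎

Let $L$ be a power of two, and let $\mathcal D_L=\{1,2,4,\dots,L\}$. For $h\in\mathcal D_L$ and $s\geq0$, put
$$
V_h(s)=\sum_{r=0}^{L/h-1}\|g_{s+rh}-g_{s+(r+1)h}\|^2 .
$$
The next proof successively coarsens a Riemann sum, a device familiar from Young integration [20].

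**Lemma 3.3.** *For every $s\geq0$,*
$$
L\,v_{s+L}^2\leq v_s\|x_s-x_{s+L}\|+\frac m2V_1(s)+\frac m2\sum_{h\in\mathcal D_L}V_h(s).
$$

*Proof.* Write
$$
S_h=\sum_{r=0}^{L/h-1}W\bigl(s+rh,\,s+(r+1)h\bigr).
$$
Apply Lemma 3.2 to the pairs $(k,k+1)$ with $s\leq k<s+L$, and to the pair $(s+L,s)$. When we add these inequalities, the values of $\Phi$ cancel, leaving
$$
\sum_{k=s}^{s+L-1}\langle a_{k+1},a_k\rangle\leq\langle a_s,x_s-x_{s+L}\rangle+S_1+W(s+L,s). \tag{4}
$$

For any three indices, bilinearity gives
$$
W(k,l)+W(l,r)-W(k,r)=Q(g_l-g_r,\;g_k-g_l).
$$
Grouping the terms of $S_h$ in consecutive pairs and using (3), we obtain $S_h-S_{2h}\leq\frac m2V_h(s)$ for $h<L$. At the coarsest scale,
$$
S_L+W(s+L,s)=-Q(g_{s+L}-g_s,\;g_{s+L}-g_s)\leq\frac12V_L(s).
$$
Hence $S_1+W(s+L,s)\leq\frac m2\sum_{h\in\mathcal D_L}V_h(s)$.

Finally, each term on the left of (4) satisfies
$$
\langle a_{k+1},a_k\rangle=\frac12\bigl(v_k^2+v_{k+1}^2-\|a_k-a_{k+1}\|^2\bigr)\geq v_{s+L}^2-\frac m2\|g_k-g_{k+1}\|^2 .
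$$
Substituting both estimates into (4) proves the claim. ∎

The sum $V_h(s)$ uses only one residue class modulo $h$, while Lemma 3.1 bounds all the classes together. Averaging over $s$ therefore gains a factor $1/h$.

**Lemma 3.4.** *If $L$ is a power of two, $j\geq0$ and $j+2L\leq N$, then*
$$
L\,v_{j+2L}^2\leq\kappa D_Nv_j .
$$

*Proof.* Write $D=D_N$ and $v=v_j$. We may assume that $v>0$, and we have $v\leq D$.

Fix $h\in\mathcal D_L$. An index $k$ can be written as $s+rh$, with $0\leq r<L/h$, for at most $L/h$ values of $s$. Lemma 3.1 and the bound $\|x_j-x_{j+h}\|\leq\min\{hv,D\}$ thus give
$$
\frac1L\sum_{s=j}^{j+L-1}V_h(s)\leq\frac1h\sum_{k\geq j}\|g_k-g_{k+h}\|^2\leq\lambda\min\Bigl\{hv^2,\frac{D^2}h\Bigr\}.
$$
For $h=1$, this is at most $\lambda vD$.

Let $h_0$ be the largest power of two not exceeding $D/v$, and set $u=h_0v/D\in(1/2,1]$. Summing two geometric series,
$$
\sum_{h\in\mathcal D_L}\min\Bigl\{hv^2,\frac{D^2}h\Bigr\}\leq2h_0v^2+\frac{D^2}{h_0}=\Bigl(2u+\frac1u\Bigr)vD\leq3vD .
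$$

Now average Lemma 3.3 over $s=j,\dots,j+L-1$. For these $s$ we have $v_{s+L}\geq v_{j+2L}$, $v_s\leq v$ and $\|x_s-x_{s+L}\|\leq D$. Therefore
$$
L\,v_{j+2L}^2\leq vD+\frac m2\lambda vD+\frac{3m}2\lambda vD=\kappa vD .\qquad∎
$$

*Proof of Theorem 3.1.* Let $B=\max_{1\leq k\leq N}kv_k$, and let $n$ attain the maximum. If $n\leq2$, then $B\leq2v_0\leq2D_N$.

Otherwise, choose a power of two $L\in(n/6,n/3]$ and set $j=n-2L\geq1$. Then $jL\geq n^2/9$. Lemma 3.4 and $v_j\leq B/j$ give
$$
B^2=n^2v_n^2\leq\frac{n^2\kappa D_NB}{jL}\leq9\kappa D_NB .
$$
In both cases, $Nv_N\leq B\leq9\kappa D_N$. ∎

## 4 Fast-forwarding with fixed order and stable steps

**Theorem 4.1.** *Let $0<\eta\beta<2$. There is a deterministic algorithm that solves the fast-forwarding problem with*
$$
O\!\left(\frac{m\,d^2\kappa^2}{\varepsilon^2}\,\log^3N\;\log\Bigl(N\Bigl(2+\frac{v_0}\delta\Bigr)\Bigr)\right)
$$
*gradient evaluations. Its running time is polynomial in the input length, $1/\varepsilon$ and $1/(2-\eta\beta)$.*

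The algorithm replaces each doubling of the elapsed time by a fixed number of long implicit steps. Theorem 3.1 ensures that the error of one doubling does not grow with the elapsed time.

### 4.1 Proof of Theorem 4.1

For an integer $h\geq1$, the resolvent $J_hy$ is the unique solution $z$ of $z+hAz=y$. Equivalently, it is the fixed point of a contraction:
$$
z=\frac{y+hTz}{1+h}. \tag{5}
$$
Equation (5) shows that $J_h$ is nonexpansive. Since $J_h(y+hAy)=y$, it follows that
$$
h\|AJ_hy\|=\|y-J_hy\|\leq h\|Ay\|. \tag{6}
$$

The following estimate is of the type proved in [17, 18]. We include the short argument.

**Lemma 4.1.** *For all $x$ and all integers $n,h\geq1$,*
$$
\|J_h^nx-T^{nh}x\|\leq h\sqrt{2n}\,\|Ax\|.
$$

*Proof.* Set $e(p,k)=\|J_h^px-T^kx\|$ and $c(p,k)=(ph-k)^2+ph^2+k$. We show by induction on $p+k$ that $e(p,k)^2\leq c(p,k)\|Ax\|^2$.

Nonexpansiveness and (6) give $e(0,k)\leq k\|Ax\|$ and $e(p,0)\leq ph\|Ax\|$, which settles the boundary cases. For $p,k\geq1$, equation (5) and a direct calculation give
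$$
e(p,k)\leq\frac{e(p-1,k)+h\,e(p,k-1)}{1+h},\qquad c(p,k)=\frac{c(p-1,k)+h\,c(p,k-1)}{1+h}.
$$
Convexity of the square completes the induction. The lemma follows from $c(n,nh)\leq2nh^2$. ∎

We compute resolvents by cutting planes, as in [15, 16]. We need the following property of the central-cut ellipsoid method [21, Theorem 3.2.1]. Suppose that an unknown ball of radius $\rho$ lies inside a known ball of radius $r_0$. Then at most $O(d^2\log(2r_0/\rho))$ successive query points of the method can be answered by vectors separating them from the unknown ball. The method runs in oracle-polynomial time, with query points of polynomial encoding length.

**Lemma 4.2.** *Given $y$, $\tau>0$ and $r\geq\|Ay\|$, one can compute $J_hy$ to accuracy $\tau$ in polynomial time, using $O(d^2\log(h(2+r/\tau)))$ approximate evaluations of $T$.*

*Proof.* Put $z^*=J_hy$, $F(z)=z+hAz-y$ and $\Lambda=1+2h$. As $T$ is nonexpansive,
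$$
\langle F(z),z-z^*\rangle\geq\|z-z^*\|^2,\qquad\|F(z)\|\leq\Lambda\|z-z^*\|.
$$
Let $\xi=\tau/(16\Lambda)$ and $\rho=\tau/(16\Lambda^2)$. By (6), the ball of radius $\rho$ about $z^*$ lies in the ball of radius $hr+\rho$ about $y$. Start the ellipsoid method from the latter.

At a query point $z$, compute $w$ with $\|w-F(z)\|\leq\xi$. If $\|w\|\leq\tau/2$, then $\|z-z^*\|\leq\|F(z)\|\leq\tau$, and we return $z$.

Otherwise $t:=\|z-z^*\|\geq\tau/(4\Lambda)$, so $\xi\leq t/4$ and $\rho\Lambda\leq t/4$. Every $u$ with $\|u-z^*\|\leq\rho$ then satisfies
$$
\langle w,z-u\rangle\geq t^2-\xi t-\rho(\Lambda t+\xi)\geq\tfrac7{16}t^2>0 .
$$
Thus $w$ is a separating vector, and the procedure must return within the stated number of queries. ∎

*Proof of Theorem 4.1.* Set
$$
b=\lceil\log_2N\rceil,\qquad n=\lceil162\,\kappa^2b^2/\varepsilon^2\rceil .
$$
If $N<2n$, simulate the $N$ epochs directly, each to accuracy $\delta/N$.

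Otherwise write $N=nH+r$ with $0\leq r<n$. Define $H_0=1$ and $H_{i+1}=\min\{2H_i,H\}$, stopping at the first index $q$ with $H_q=H$. Then $q\leq b$. Put
$$
t_i=r+nH_i,\qquad h_i=H_{i+1}-H_i\leq H_i .
$$
The algorithm computes $y_0=x_{t_0}$ by running fewer than $2n$ epochs. It then computes
$$
y_{i+1}=J_{h_i}^{\,n}\,y_i,\qquad i=0,\dots,q-1,
$$
and returns $y_q$.

Suppose first that all operations are exact. Since $t_{i+1}-t_i=nh_i$, nonexpansiveness of the resolvent and Lemma 4.1 give
$$
\|y_{i+1}-x_{t_{i+1}}\|\leq\|y_i-x_{t_i}\|+h_i\sqrt{2n}\,v_{t_i}.
$$
By Theorem 3.1, the last term is at most
$$
h_i\sqrt{2n}\,\frac{9\kappa D_N}{nH_i}\leq9\kappa D_N\sqrt{\frac2n}\leq\frac{\varepsilon D_N}b .
$$
As $t_q=N$, we obtain $\|y_q-x_N\|\leq\varepsilon D_N$.

We now account for finite precision. The computation is a composition of at most $n(b+2)$ nonexpansive maps. Evaluating each to accuracy $\tau=\delta/(n(b+2))$ keeps every computed point within $\delta$ of its exact counterpart.

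Neither $T$ nor $J_h$ increases $\|Ay\|$, and $A$ is $2$-Lipschitz. Every computed point therefore satisfies $\|Ay\|\leq v_0+2\delta$. Since $n,h_i\leq N$, Lemma 4.2 computes each resolvent with $O(d^2\log(N(2+v_0/\delta)))$ evaluations of $T$. There are at most $nb$ resolvents, and each evaluation of $T$ uses $m$ gradients. This gives the stated count.

Within an evaluation of $T$, gradient and rounding errors also accumulate at most additively. All magnitudes and inverse tolerances are at most exponential in a polynomial of the input length, so polynomially many bits suffice throughout. ∎

## 5 Hardness with critical steps or random order

We now change one assumption at a time. In both results the losses remain convex and smooth, and every step remains nonexpansive.

**Theorem 5.1.** *Consider three convex, $1$-smooth, piecewise quadratic losses with rational coefficients and common minimiser $0$. Let $\eta=2$, let $x_0\in\{0,1\}^d\setminus\{0\}$, and let $N$ be given in binary. It is NP-hard to distinguish*
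$$
\|x_N\|=\|x_0\|\qquad\text{from}\qquad\|x_N\|\leq0.99\,\|x_0\|.
$$
*Fast-forwarding with $\varepsilon=\delta=10^{-3}$ is NP-hard, both for $\eta=2$ and for $\eta=2-1/(3000N)$.*

In particular, the dependence on $1/(2-\eta\beta)$ in Theorem 4.1 cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$.

For the second result, an epoch consists either of $m$ independent uniform samples or of a fresh uniform permutation of the losses.

**Theorem 5.2.** *Consider convex, $1$-smooth, piecewise polynomial losses with rational coefficients, with $\eta=1$, $x_0=0$ and either sampling rule. Let $N$ be given in binary, together with a bound $R>0$ on the diameter of every possible trajectory. It is NP-hard to distinguish the following cases:*

1. *The last coordinate of $x_N$ is always $0$.*
2. *The last coordinate of $x_N$ is at least $R/4$ with probability at least $0.99$.*

### 5.1 Proof of Theorem 5.1

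At the critical step size, a gradient step on a squared ReLU reflects a half-space onto its complement. Murari, Furuya and Schönlieb [22] use this fact to compute maxima and minima with residual layers. The corresponding step on a quadratic is a full reflection, which Grazzi et al. [23] use to generate permutations. We combine these two steps with the encoding of truth assignments by residues modulo primes, due to Stockmeyer and Meyer [24].

Take a CNF formula with $n$ variables and $M$ clauses, each on three distinct variables. By Håstad's theorem [25], it is NP-hard to distinguish satisfiable formulas from those in which at most $0.9M$ clauses can be satisfied together.

Let $p_1,\dots,p_n$ be the first $n$ primes, and set $N=\prod_ip_i$. For a clause $C$ on the variables $i,j,k$, introduce coordinates $(C,r)$ with $r\in\mathbb Z/(p_ip_jp_k)\mathbb Z$. The total dimension and $\log N$ are polynomial in the size of the formula.

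Let $x_0$ be the indicator vector of the coordinates $(C,0)$. Let $u$ be the indicator vector of those $(C,r)$ for which the residues of $r$ modulo $p_i,p_j,p_k$ lie in $\{0,1\}$ and satisfy $C$. Then $\|x_0\|^2=M$ and $\|u\|^2=7M$.

Let $P_1$ and $P_2$ be the symmetric permutation matrices induced by $r\mapsto-r$ and $r\mapsto1-r$. Their product $P=P_2P_1$ is the shift $r\mapsto r+1$. With $\theta=0.9M$, define
$$
\ell_1(x)=\tfrac18\|x-P_1x\|^2,\qquad\ell_2(x)=\tfrac18\|x-P_2x\|^2,\qquad\ell_3(x)=\frac{(\langle u,x\rangle-\theta)_+^2}{2\|u\|^2}.
$$
These losses are convex, $1$-smooth and minimised at $0$. With $\eta=2$, the first two steps are $P_1$ and $P_2$. The third is
$$
x\mapsto x'=x-2(\langle u,x\rangle-\theta)_+\frac u{\|u\|^2},
$$
and a direct calculation shows that
$$
\langle u,x'\rangle\leq\theta,\qquad\|x'\|^2=\|x\|^2-\frac{2\theta}{\|u\|}\|x'-x\|. \tag{7}
$$

The number $\langle u,P^kx_0\rangle$ counts the clauses for which the relevant residues of $k$ are Boolean and satisfying. One assignment satisfies all of these clauses. If at most $0.9M$ clauses can be satisfied together, the third step therefore never moves the iterate, and $x_N=P^Nx_0=x_0$.

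Suppose instead that the formula is satisfiable. By the Chinese remainder theorem, $\langle u,P^kx_0\rangle=M$ for some $1\leq k\leq N$. Let $\sigma$ be the total length of the third steps in the first $N$ epochs. Since $P$ is an isometry, $\|x_k-P^kx_0\|\leq\sigma$. The first part of (7) then gives $\sigma\geq0.1M/\|u\|$, and the second gives
$$
\|x_N\|^2=M-\frac{2\theta\sigma}{\|u\|}\leq\Bigl(1-\frac{0.18}7\Bigr)M<0.99^2M .
$$
This proves the first assertion.

For any $\eta\leq2$, all iterates have norm at most $\|x_0\|$, so $D_N\leq2\|x_0\|$. Fast-forwarding with $\varepsilon=\delta=10^{-3}$ thus has error at most $0.003\|x_0\|$. Moreover, $\|\nabla\ell_i(x)\|\leq\|x\|$. Lowering the step size from $2$ by $1/(3000N)$ therefore changes the outcome of the $3N$ nonexpansive steps by at most $0.001\|x_0\|$. The sum of these errors is less than half the gap, so the two cases can still be distinguished. ∎

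### 5.2 Proof of Theorem 5.2

Given $M\geq1$ triples in $\{1,\dots,n\}$, it is NP-complete to decide whether some two-colouring leaves no triple monochromatic [26]. Call such a colouring proper.

Let $\phi(t)=t^2$ for $|t|\leq1$ and $\phi(t)=2|t|-1$ otherwise, and let $\psi(t)=\phi(t_+)$. Define
$$
\Gamma(w)=\frac12\sum_{\text{triples }C}\ \sum_{\{i,j\}\subset C}\phi(w_i-w_j),\qquad w\in\mathbb R^n .
$$
This function is convex. On $\{0,1\}^n$ it counts the triples that are not monochromatic.

For $x=(w,z)\in\mathbb R^n\times\mathbb R$, take the $m=2n+1$ losses
$$
\tfrac12w_j^2,\qquad\tfrac12(w_j-1)^2\qquad(j=1,\dots,n),
$$
$$
\ell_*(w,z)=c\,\psi\Bigl(\Gamma(w)-M+1-\frac zn\Bigr),\qquad c=\frac1{50M^2}.
$$
The function $\psi$ is convex and non-decreasing, and $\psi'$ is $2$-Lipschitz with values in $[0,2]$. Its argument in $\ell_*$ is convex and $6M$-smooth, with squared gradient norm at most $19M^2$. Hence $\ell_*$ is convex, with smoothness constant at most $c(38M^2+12M)\leq1$.

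We claim that the iterates stay in $[0,1]^n\times[0,n]$. A step on one of the quadratic losses sets a coordinate of $w$ to $0$ or $1$. On the cube, $\nabla\Gamma(w)=\mathcal Lw$, where $\mathcal L$ is the Laplacian of a multigraph with degrees at most $2M$. A step on $\ell_*$ therefore multiplies $w$ by the stochastic matrix $I-c\psi'\mathcal L$. Since $\Gamma\leq M$ on the cube, it increases $z$ by
$$
0\leq\frac{c\psi'}n\leq\frac{2c}n\Bigl(1-\frac zn\Bigr)\leq n-z .
$$
This proves the claim and shows that $z$ never decreases. We may take $R=2n$.

If there is no proper colouring, convexity gives $\Gamma\leq M-1$ throughout the cube, so $z$ remains $0$.

Otherwise, fix a proper colouring. There is a permutation of the losses whose first $2n$ steps set $w$ to this colouring and whose last step uses $\ell_*$. Under either sampling rule, each epoch follows this permutation with probability at least $m^{-m}$, independently of the others. While $z\leq n/2$, such an epoch increases $z$ by at least $c/n$. Thus $25M^2n^2$ such epochs suffice to reach $z\geq n/2=R/4$. By Markov's inequality, they occur within
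$$
N=2500\,M^2n^2m^m
$$
epochs with probability at least $0.99$. This integer has polynomial length. ∎

## 6 Discussion and future work

**Other periodic methods.** The proofs in Sections 3 and 4 use only that each $f_i$ is convex and $\alpha$-smooth, so they cover periodic step-size schedules. A proximal step of a closed proper convex function is a unit gradient step on its $1$-smooth Moreau envelope. Projections and proximal steps can therefore be included, after replacing $\alpha$ by $\max\{\alpha,1\}$. The same applies to federated averaging with full participation and a fixed sequence of local gradient steps. In the product space of the clients, each local step is a gradient step and averaging is an orthogonal projection. For Theorem 4.1, all these maps must be efficiently computable.

**The role of the exponent.** Crossing from epoch $t$ to epoch $2t$ with $n$ implicit steps costs an error of order $tv_t/\sqrt n$. The general estimate $v_t=O(t^{-1/2})$ would require $n$ of order $t$. Any exponent below one would still leave a positive power of $t$. The exponent in Theorem 3.1 is thus what makes the cost polylogarithmic.

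**Limitations.** The running time is polynomial in $1/\varepsilon$, and we make no claim of efficiency at exponentially small relative error. We have not tried to optimise the powers in Theorem 4.1 or the dependence on $m$ in Corollary 3.1. Our arguments do not cover momentum. Finally, the losses in Theorem 5.2 have no common minimiser, and we do not know whether randomly ordered SGD can be fast-forwarded under interpolation.

## Appendix A Proofs in Section 3

### A.1 Proof of Proposition 3.1

Identify $\mathbb R^4$ with $\mathbb C^2$. For a small $p>0$, set
$$
\omega=e^{2\pi\mathrm i/m},\qquad U=\operatorname{diag}(1,\omega),\qquad u=(\sqrt p,\sqrt{1-p})^\top,\qquad G=I-\alpha uu^\top .
$$
The functions $f_j(x)=\frac\alpha2|u^\top U^{j-1}x|^2$ are convex and $\alpha$-smooth. Their gradient steps are $U^{1-j}GU^{j-1}$. Since $U^m=I$, the epoch is $T=(UG)^m$.

The eigenvalues $\mu$ of $UG$ solve $\det(G-\mu U^{-1})=0$, that is,
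$$
(1-\mu)(1-\mu/\omega)-\alpha p(1-\mu/\omega)-\alpha(1-p)(1-\mu)=0 .
$$
At $p=0$, the root $\mu=1$ is simple because $|1-\alpha|<1$. Put $\gamma=\lambda\cot(\pi/m)$, and note that
$$
\frac1\alpha-\frac1{1-\omega^{-1}}=\frac{1+\mathrm i\gamma}{2\lambda}.
$$
The implicit function theorem then gives a root
$$
\mu=1-\frac{2\lambda p}{1+\mathrm i\gamma}+O(p^2).
$$

Choose $p=(1+\gamma^2)/(2\lambda mN)$, and let $x_0$ be a corresponding unit eigenvector. Then $x_k=\nu^kx_0$, where
$$
\nu=\mu^m=1-\frac{1-\mathrm i\gamma}N+O(N^{-2}).
$$
It follows that $D_N\leq2$ and
$$
Nv_N=N|1-\nu|\,|\nu|^N\longrightarrow\frac{\sqrt{1+\gamma^2}}e .
$$
The proposition follows because $\cot(\pi/m)\geq m/6$ for $m\geq3$. ∎

### A.2 Proof of Corollary 3.1

Subtract constants so that $f_i(x^*)=0$, and put $R=\|x_0-x^*\|$. Applying (1) to $x$ and $x^*$ in both orders gives
$$
\langle\nabla f_i(x),x-x^*\rangle\geq f_i(x)+\frac{\|\nabla f_i(x)\|^2}{2\alpha},\qquad\|\nabla f_i(x)\|^2\leq2\alpha f_i(x). \tag{8}
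$$
Since $\alpha\leq1$, the first inequality implies
$$
\|x^{(i)}-x^*\|^2\leq\|x^{(i-1)}-x^*\|^2-2f_i(x^{(i-1)}).
$$
Sum this over the epoch started at $x_N$. Theorem 3.1, with $D_N\leq2R$ and $\kappa\leq1+2m\alpha$, yields
$$
\Phi(x_N)\leq\tfrac12\bigl(\|x_N-x^*\|^2-\|x_{N+1}-x^*\|^2\bigr)\leq Rv_N\leq\frac{18(1+2m\alpha)R^2}N .
$$

It remains to evaluate all the losses at the same point. Let $\Delta_i=\|x_N-x_N^{(i-1)}\|$. By (8),
$$
\Delta_i^2\leq(i-1)\|g_N\|^2\leq2\alpha(i-1)\Phi(x_N).
$$
Smoothness and (8) also give
$$
f_i(x_N)\leq f_i(x_N^{(i-1)})+\|g_N^i\|\Delta_i+\frac\alpha2\Delta_i^2\leq2f_i(x_N^{(i-1)})+\alpha\Delta_i^2 .
$$
Therefore $\sum_if_i(x_N)\leq(2+m^2\alpha^2)\Phi(x_N)$. Dividing by $\eta m$ and using $(2+t^2)(1+2t)\leq2(1+t)^3$ with $t=m\alpha$ completes the proof. ∎
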